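# A Short Convergence Proof for Time-Domain Decomposition in the Optimal Control of Semilinear Hyperbolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krug, Leugering, Martin, Schmidt, and Weninger proved that a non-overlapping time-domain decomposition converges for tracking-type optimal control problems governed by one-dimensional semilinear hyperbolic systems, provided that the controls are unconstrained and the weights in the cost dominate the nonlinearities. We give a short proof of this theorem for all Robin parameters $\beta>0$ and all relaxation parameters $\varepsilon\in[0,1)$. As in their theorem, the solution and the iterates are taken as given. The proof follows one scalar function of time, the inner product of the state error and the adjoint error. This function increases inside the subintervals, and its drops at the break points are bounded by a telescoping sum. If, in addition, the limiting adjoint state is bounded and the nonlinearities have bounded Lipschitz derivatives, we show that the convergence is linear and extends to the values at the break points.

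## 1. Introduction

Time-domain decomposition replaces an evolution problem on $[0,T]$ by problems on subintervals that are solved in parallel and exchange data at the break points. The best-known scheme of this kind is the parareal method [11]. In optimal control, the state runs forward and the adjoint runs backward, so the optimality system is a boundary value problem in time and Schwarz methods apply; see, e.g., [3, 6, 9]. Lagnese and Leugering [10] coupled the subintervals by Robin-type conditions under which each local problem is again an optimality system. Krug et al. extended this method to semilinear hyperbolic systems in [7], and to mixed two-point boundary conditions in [8].

The main result of [7] is its convergence theorem, Theorem 3. The proof there introduces a nonlinear fixed-point map on the space of all transmission data and expresses the norms of its argument and its value by two energies. It then invokes a recursion for these energies from [10], and estimates the distributed and the boundary nonlinearities separately.

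Our aim is to obtain the theorem directly from two local facts about the inner product of the state error and the adjoint error. Inside a subinterval, its derivative dominates the squared error, and one calculation covers both nonlinearities. At a break point, its drop is bounded by a telescoping difference. Since the inner product vanishes at $0$ and at $T$, its total rise equals its total drop, and the theorem follows. We need neither the fixed-point map nor the recursion, and we use no result of [7] or [10]. The hypotheses are those of [7], with three misprints corrected as explained in Remark 1.

The argument remains an energy argument, and its ingredients have a history. Telescoping the squared Robin data is due to P.-L. Lions [12] and Després [5]. Benamou [1] adapted it to optimality systems, and relaxation is treated in this framework in [4]. Our quantity $V^n$ is the squared norm of the transmission errors used in [7, 10]. The monotonicity of the pairing of state and adjoint differences is classical for convex Hamiltonian systems [15]. Our contribution is the reduction of the proof to the two local inequalities.

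We also obtain a rate, which [7] does not provide. Convergence factors for related methods are studied for parabolic problems in [6, 9, 13] and for periodic linear transport in [3]. For a bounded adjoint state and nonlinearities with bounded Lipschitz derivatives, we prove linear convergence for every $\varepsilon\in[0,1)$.

Sections 2 and 3 recall the problem and the iteration. Section 4 contains the complete convergence proof. The rate is derived in Section 5, and Section 6 concludes.

## 2. Problem Statement

Let $Q=(0,T)\times(0,1)$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_i\in C^1(\overline Q)$ is negative for $i\le m$ and positive for $i>m$. We split vectors accordingly as $y=(y_-,y_+)\in\mathbb R^m\times\mathbb R^{d-m}$ and write $A=\operatorname{diag}(-\Lambda_-,\Lambda_+)$. The inner product and norm of $L^2(0,1)$, for any number of components, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

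The state equation, with unconstrained controls $u$ and $v$, is

$$
\begin{aligned}
&\partial_t y+A\partial_x y=f(t,x,y)+u \quad\text{in } Q, &\qquad& y(0)=y_0,\\
&y_+(t,0)=G(t)\,y_-(t,0), && y_-(t,1)=g(t,y_+(t,1))+v(t).
\end{aligned}\tag{1}
$$

The functions $f$ and $g$ are differentiable in their last argument, with Jacobians $f'$ and $g'$. We suppress their other arguments. In [7], $g$ has the special form $g_i(z)=\sum_j g_{ij}(z_j)$.

For a state $y$ and an adjoint state $p$, we abbreviate

$$
z(t):=y_+(t,1),\qquad q(t):=(\Lambda_-p_-)(t,1).
$$

Given weights $\kappa,\nu,\rho,\mu>0$ and square integrable targets, the cost is

$$
J=\frac12\int_0^T\Big(\kappa\|y-y_d\|^2+\nu\|u\|^2+\rho|z-z_d|^2+\mu|v|^2\Big)\,dt.\tag{2}
$$

The optimality system, as used in [7, (21), (23)], consists of $u=p/\nu$, $v=q/\mu$, the equations

$$
\begin{aligned}
\partial_t y+A\partial_x y&=f(y)+p/\nu, &\quad \partial_t p+\partial_x(Ap)&=\kappa(y-y_d)-f'(y)^\top p &&\text{in } Q,\\
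y_-&=g(z)+q/\mu, & -\Lambda_+p_+&=\rho(z-z_d)-g'(z)^\top q &&\text{at } x=1,\\
y_+&=Gy_-, & \Lambda_-p_-&=G^\top\Lambda_+p_+ &&\text{at } x=0,
\end{aligned}\tag{3}
$$

and the conditions

$$
y(0)=y_0,\qquad p(T)=0.\tag{4}
$$

Solutions on a closed time interval are understood along characteristics. That is, $y$ and $p$ are continuous in time with values in $L^2(0,1)^d$, their lateral traces and the right-hand sides are square integrable, and their $i$th components are absolutely continuous along almost every characteristic of speed $\lambda_i$.

For two such components $w,\omega$ with the same speed $\lambda$, the function $\langle w,\omega\rangle$ is absolutely continuous, and Green's formula holds:

$$
\frac{d}{dt}\langle w,\omega\rangle=\langle\omega,\partial_tw+\lambda\partial_xw\rangle+\langle w,\partial_t\omega+\partial_x(\lambda\omega)\rangle-\big[\lambda w\omega\big]_{x=0}^{x=1}.\tag{5}
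$$

Indeed, the Jacobian $j$ of the characteristic flow satisfies $\dot j=(\partial_x\lambda)j$. Formula (5) is the product rule for $w\omega j$ along each characteristic, integrated over all characteristics.

## 3. Time-Domain Decomposition

Let $0=T_0<T_1<\dots<T_{K+1}=T$, $I_k=(T_k,T_{k+1})$, and $Q_k=I_k\times(0,1)$. Fix $\beta>0$ and $\varepsilon\in[0,1)$.

We regard the $n$th iterate as a single pair $(y^n,p^n)$ on $Q$. It solves (3) on each $Q_k$ and satisfies (4), but it may jump at the break points. One-sided limits are indicated by the arguments $T_k^-$ and $T_k^+$. The transmission conditions [7, (13), (14)] are, for $k=1,\dots,K$ and $n\ge1$,

$$
\begin{aligned}
(y^{n+1}+\beta p^{n+1})(T_k^-)&=\varepsilon\,(y^n+\beta p^n)(T_k^-)+(1-\varepsilon)(y^n+\beta p^n)(T_k^+),\\
(y^{n+1}-\beta p^{n+1})(T_k^+)&=\varepsilon\,(y^n-\beta p^n)(T_k^+)+(1-\varepsilon)(y^n-\beta p^n)(T_k^-).
\end{aligned}\tag{6}
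$$

For the first iterate, the right-hand sides are replaced by arbitrary elements of $L^2(0,1)^d$. A solution of (3), (4) on $Q$ is continuous in time, so it is a stationary point of this iteration.

Each step prescribes $y+\beta p=\phi$ at the right end of $I_k$ and $y-\beta p=\psi$ at its left end. This local problem is the optimality system of the *virtual control problem*

$$
\min\; J_k+\frac1{2\beta}\Big(\|y(T_{k+1})-\phi\|^2+\|y(T_k)-\psi\|^2\Big).\tag{7}
$$

Here $J_k$ is (2) restricted to $I_k$, the state obeys the equation and boundary conditions in (1), and $y(T_k)$ is free. For $k=0$, the last term is replaced by the constraint $y(0)=y_0$. For $k=K$, the term containing $\phi$ is omitted.

The convergence theorem concerns a given solution and given iterates. For their existence, [7] refers to Brokate [2]. We do not address this separate question, and we do not need the local solutions to be unique.

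## 4. Convergence for Unconstrained Controls

Fix a solution $(y,p)$ of (3), (4) and a sequence of iterates. A tilde denotes an error, so that $\tilde y^n=y^n-y$, and likewise for $p$, $z$, and $q$. The nonlinearities enter only through

$$
R_f^n:=f(y^n)-f(y)-f'(y^n)\tilde y^n,\qquad S_f^n:=\big(f'(y^n)-f'(y)\big)\tilde y^n,
$$

and through $R_g^n$ and $S_g^n$, defined in the same way with $(g,z)$ in place of $(f,y)$.

**Assumption 1.** *There are constants $r_f,s_f,r_g,s_g\ge0$ such that, for all $n$ and almost all $t$,*

$$
\|R_f^n\|\le r_f\|\tilde y^n\|,\quad \langle p,S_f^n\rangle\le s_f\|\tilde y^n\|^2,\qquad |R_g^n|\le r_g|\tilde z^n|,\quad q\cdot S_g^n\le s_g|\tilde z^n|^2,\tag{8}
$$

*and*

$$
\kappa>s_f+\frac{\nu r_f^2}{4},\qquad \rho>s_g+\frac{\mu r_g^2}{4}.\tag{9}
$$

For instance, suppose that $p$ and $q$ are bounded and that $f'$ and $g'$ are bounded by $L$ and $L$-Lipschitz in the state. Then (8) holds with $r_f=r_g=2L$, $s_f=L\|p\|_\infty$, and $s_g=L\|q\|_\infty$. Remark 1 derives Assumption 1 from the hypotheses of [7].

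We measure the error by

$$
D^n:=\int_0^T\Big(\|\tilde y^n\|^2+\|\tilde p^n\|^2+|\tilde z^n|^2+|\tilde q^n|^2\Big)\,dt
$$

and study the function

$$
h^n(t):=\langle\tilde y^n(t),\tilde p^n(t)\rangle .
$$

By (4), $h^n(0)=h^n(T)=0$.

**Inside a subinterval.** We apply (5) to the components of $\tilde y^n$ and $\tilde p^n$ and add. The flux at $x=0$ vanishes, since the last line of (3) gives $\tilde y^n_+\cdot\Lambda_+\tilde p^n_+=\tilde y^n_-\cdot\Lambda_-\tilde p^n_-$ there. By the first line of (3), the interior terms are

$$
\begin{aligned}
&\big\langle\tilde p^n,\;f(y^n)-f(y)+\tilde p^n/\nu\big\rangle+\big\langle\tilde y^n,\;\kappa\tilde y^n-f'(y^n)^\top p^n+f'(y)^\top p\big\rangle\\
&\qquad=\kappa\|\tilde y^n\|^2+\tfrac1\nu\|\tilde p^n\|^2+\langle\tilde p^n,R_f^n\rangle-\langle p,S_f^n\rangle\\
&\qquad\ge(\kappa-s_f)\|\tilde y^n\|^2-r_f\|\tilde y^n\|\,\|\tilde p^n\|+\tfrac1\nu\|\tilde p^n\|^2.
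\end{aligned}
$$

The term at $x=1$ is $\tilde q^n\cdot\tilde y^n_--\tilde z^n\cdot\Lambda_+\tilde p^n_+$. By the second line of (3), it is the same expression with $(z,q,g,\rho,\mu)$ in place of $(y,p,f,\kappa,\nu)$, so it has the corresponding lower bound.

Condition (9) says precisely that both quadratic forms are positive definite. Hence $(h^n)'$ is at least $\delta$ times the integrand of $D^n$, for some $\delta>0$ that depends only on the constants in (9). Integrating over all subintervals and using $h^n(0)=h^n(T)=0$, we obtain

$$
\delta D^n\le\sum_{k=1}^K\big(h^n(T_k^-)-h^n(T_k^+)\big).\tag{10}
$$

**At a break point.** Put $a^n:=\tilde y^n+\beta\tilde p^n$ and $b^n:=\tilde y^n-\beta\tilde p^n$, so that $4\beta h^n=\|a^n\|^2-\|b^n\|^2$. Let

$$
V_k^n:=\|a^n(T_k^-)\|^2+\|b^n(T_k^+)\|^2,\qquad V^n:=\sum_{k=1}^KV_k^n .
$$

The errors satisfy (6), because $y$ and $p$ are continuous in time. By convexity of the squared norm,

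$$
\begin{aligned}
V_k^{n+1}&\le\varepsilon V_k^n+(1-\varepsilon)\big(\|a^n(T_k^+)\|^2+\|b^n(T_k^-)\|^2\big)\\
&=V_k^n-4\beta(1-\varepsilon)\big(h^n(T_k^-)-h^n(T_k^+)\big).
\end{aligned}\tag{11}
$$

Summing (11) over $k$ and using (10) gives

$$
4\beta\delta(1-\varepsilon)\,D^n\le V^n-V^{n+1}.\tag{12}
$$

The right-hand side telescopes in $n$, and we have proved the following.

**Theorem 1** (cf. Theorem 3 in [7]). *Let $\beta>0$ and $\varepsilon\in[0,1)$. Let $(y,p)$ solve (3), (4), and let $(y^n,p^n)$ be iterates as in Section 3, for any partition and any starting data. Under Assumption 1,*

$$
\sum_{n=1}^\infty D^n\le\frac{V^1}{4\beta\delta(1-\varepsilon)}.
$$

*In particular, $(y^n,p^n)\to(y,p)$ strongly in $L^2(I_k;L^2(0,1))$ for $k=0,\dots,K$. The controls $u^n=p^n/\nu$ and $v^n=q^n/\mu$ and the traces $z^n$ converge in $L^2$ to $u$, $v$, and $z$.*

**Remark 1** (The hypotheses of [7]). In [7], $p$ is bounded, $\sum_i|v_i|\le M$, and

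$$
\|R_f^n\|\le L_f\|\tilde y^n\|,\qquad \|S_f^n\|_{L^1}\le L_f\|\tilde y^n\|^2.
$$

Moreover, $|g_{ij}'|\le L_g$, and the increments of $g_{ij}$ and $g_{ij}'$ between $z_j$ and $z_j^n$ are at most $L_g|\tilde z_j^n|$. The components of $R_g^n$ and $S_g^n$ are therefore bounded by $2L_g\sum_j|\tilde z_j^n|$ and $L_g|\tilde z^n|^2$, respectively. Thus (8) holds with

$$
r_f=L_f,\qquad s_f=L_f\|p\|_\infty,\qquad r_g=2L_g\sqrt{m(d-m)},\qquad s_g=\mu ML_g .
$$

With $\ell:=\max_{i,t}|\lambda_i(t,1)|$, the conditions $\delta_1,\dots,\delta_4>0$ of [7] give

$$
\kappa>L_f\big(\|p\|_\infty+\tfrac12\big),\qquad \nu L_f<\tfrac23,\qquad \mu L_g(d-m)<\ell,\qquad \rho>L_g(\mu M+m\ell).
$$

Hence $\nu r_f^2/4\le L_f/2$ and $\mu r_g^2/4\le m\ell L_g$, and (9) follows.

We have stated these hypotheses in the form that the calculation in [7] requires. This corrects three misprints, and we make no claim for the uncorrected versions.

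- The bound on $S_f^n$ is printed without the square, but is used with it in [7, (37)].
- The factor $m$ appears in [7, (36)], but is dropped in the definition of $\alpha_g$.
- The constant $\delta_3$ is printed as $1/\mu-L_g(d-m)$, whereas comparing [7, (34)] with [7, (36)] gives $|\lambda_i(t,1)|/\mu-L_g(d-m)$. If $\ell\ge1$, the printed version also suffices here.

**Remark 2** (The limit and the virtual control problems). On $Q_k$, the limit solves the optimality system of (7) with $\phi=(y+\beta p)(T_{k+1})$ and $\psi=(y-\beta p)(T_k)$. It is also a minimizer if $f'$ and $g'$ are bounded and the bounds on $S_f$ and $S_g$ in (8) hold for arbitrary states in place of the iterates. This is the usual sufficiency argument; cf. [14].

Indeed, let $y+e$ be the state of a competitor, put $\zeta=e_+(\cdot,1)$, and expand the quadratic cost (7) about the limit. The linear part of the penalty terms is $\langle e,p\rangle(T_k)-\langle e,p\rangle(T_{k+1})$. By (5) applied to $e$ and $p$, the entire linear part therefore equals

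$$
-\int_{I_k}\Big(\big\langle p,f(y+e)-f(y)-f'(y)e\big\rangle+q\cdot\big(g(z+\zeta)-g(z)-g'(z)\zeta\big)\Big)\,dt .
$$

By Taylor's formula and (8), this is at least $-\frac12\int_{I_k}(s_f\|e\|^2+s_g|\zeta|^2)\,dt$. The quadratic part is at least $\frac12\int_{I_k}(\kappa\|e\|^2+\rho|\zeta|^2)\,dt$, so by (9) the sum is nonnegative.

## 5. Convergence at the Break Points and a Linear Rate

This section is not needed for Theorem 1. The convergence of the values at the break points is asserted in the discussion preceding Theorem 3 of [7]. We prove it, with a rate, under the following additional condition.

**Assumption 2.** *The functions $p$ and $q$ are bounded. The Jacobians $f'$ and $g'$ are bounded and Lipschitz in the state, uniformly in $(t,x)$.*

Below, $C$ denotes positive constants. They depend only on $\beta$, $\varepsilon$, $d$, the weights, the constants in Assumptions 1 and 2, bounds for $|\lambda_i|$, $1/|\lambda_i|$, and $|\partial_x\lambda_i|$, and a positive lower bound for the lengths $|I_k|$.

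The observation is that $D^n$ controls every component of the error on one side of each break point. Let $w$ be the $i$th component of $\tilde y^n$ or $\tilde p^n$, and let $D_k^n$ be the contribution of $I_k$ to $D^n$. The first two lines of (3) and Assumption 2 give

$$
\|\partial_tw+\lambda_i\partial_xw\|\le C\big(\|\tilde y^n\|+\|\tilde p^n\|\big),\qquad |w(t,1)|\le C\big(|\tilde z^n|+|\tilde q^n|\big).
$$

Thus (5) with $\omega=w$ reads

$$
\frac d{dt}\|w\|^2=\lambda_i(t,0)\,w(t,0)^2+E(t),\qquad \int_{I_k}|E|\,dt\le CD_k^n .
$$

If $i>m$, the first term on the right is nonnegative, so $\|w(T_k^+)\|^2\le\|w(t)\|^2+CD_k^n$ for all $t\in I_k$. Averaging over $t$ gives $\|w(T_k^+)\|^2\le CD_k^n$. If $i\le m$, that term is nonpositive, and we obtain $\|w(T_{k+1}^-)\|^2\le CD_k^n$ in the same way. Consequently,

$$
\sum_{k=1}^K\Big(\|a_+^n(T_k^+)\|^2+\|b_+^n(T_k^+)\|^2+\|a_-^n(T_k^-)\|^2+\|b_-^n(T_k^-)\|^2\Big)\le CD^n.\tag{13}
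$$

Now split $V^{n+1}$ into components. By (13), the terms $a_-^{n+1}(T_k^-)$ and $b_+^{n+1}(T_k^+)$ contribute at most $CD^{n+1}$. For the remaining terms, (6) gives

$$
\begin{aligned}
\|a_+^{n+1}(T_k^-)\|^2&\le\varepsilon\|a_+^n(T_k^-)\|^2+(1-\varepsilon)\|a_+^n(T_k^+)\|^2,\\
\|b_-^{n+1}(T_k^+)\|^2&\le\varepsilon\|b_-^n(T_k^+)\|^2+(1-\varepsilon)\|b_-^n(T_k^-)\|^2,
\end{aligned}
$$

and the last term in each line is again covered by (13). Together with (12), this yields a constant $C_*$ such that

$$
V^{n+2}\le V^{n+1}\le\varepsilon V^n+C(D^n+D^{n+1})\le\varepsilon V^n+C_*(V^n-V^{n+2}).\tag{14}
$$

**Theorem 2.** *In the setting of Theorem 1, suppose that Assumptions 1 and 2 hold. Then, for every $\beta>0$ and $\varepsilon\in[0,1)$,*

$$
V^{n+2}\le\theta V^n,\qquad \theta:=\frac{\varepsilon+C_*}{1+C_*}<1,
$$

*and*

$$
D^n+\sum_{k=1}^K\sum_{\pm}\Big(\|\tilde y^n(T_k^\pm)\|^2+\|\tilde p^n(T_k^\pm)\|^2\Big)\le C\,\theta^{n/2}\,V^1 .
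$$

*Proof.* The first claim is (14). Since $V^n$ is nonincreasing, it implies $V^n\le C\theta^{n/2}V^1$. By (12), $D^n\le CV^n$. Finally, (10) gives

$$
\sum_{k=1}^K\big(\|a^n(T_k^+)\|^2+\|b^n(T_k^-)\|^2\big)=V^n-4\beta\sum_{k=1}^K\big(h^n(T_k^-)-h^n(T_k^+)\big)\le V^n .
$$

So $V^n$ controls both one-sided limits of $a^n$ and $b^n$, and hence those of $\tilde y^n$ and $\tilde p^n$. $\square$

**Remark 3.** The factor $\theta$ does not involve $K$. It stays bounded away from $1$ when subintervals of a fixed length are added, provided that the other quantities on which $C$ depends remain uniform. This property is called weak scalability; see [13] for a parabolic counterpart.

## 6. Conclusion

For unconstrained controls and nonlinearities dominated by the cost, the convergence theorem of [7] follows from two inequalities for the pairing of the state and adjoint errors. Inequality (10) uses only the differential equations, and (11) uses only the transmission conditions. Under Assumption 2, a scalar transport estimate turns them into linear convergence, including the unrelaxed case $\varepsilon=0$. We have not treated the existence of the iterates, control constraints, or the best choice of $\beta$ and $\varepsilon$.
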